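# How much of a debate must be read? A phase transition in sampling online discussions

Claude

*Autonomous unpublished manuscript*

## Abstract

An online discussion is a tree of comments, each supporting or attacking the one it answers. We ask how many comments must be read to decide, with error probability $\varepsilon$, whether a given comment is justified. We use the model of Boschi, Young, Joglekar, Cammarota and Sastry: each reply is independently a support with probability $q$, and a comment is justified when all its supporters are justified and none of its attackers is. The reader knows the shape of the tree, which is arbitrary except that chains of single replies have bounded length.

In the worst case over such shapes, the expected number of reads has three behaviours. It is polylogarithmic in $1/\varepsilon$ for $1/2<q<1$ and polynomial in $1/\varepsilon$ for $q=1/2$, in both cases independently of the size of the discussion. For $0<q<1/2$, and $\varepsilon$ below a positive constant depending on $q$, it grows as a power of the number of comments. The exponents in our upper and lower bounds do not match.

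The main step concerns $q=1/2$, where we show that every tree of depth $D$, with no restriction on its shape, can be evaluated with $\mathrm{poly}(D/\varepsilon)$ reads. The same follows for AND/OR trees with independent uniform gates and inputs. Finally, we show that at $q=1/2$ a majority rule, which has been suggested as a way to weaken unanswered comments, can make a bounded number of reads insufficient.

## 1 Introduction

A reader who opens a discussion with thousands of comments will see only a few of them. Argumentation theory [6, 9] says which comments survive the debate, but its definition starts at the unanswered comments and works back to the thesis. A single distant reply can reverse the outcome, so it is not clear that a small sample says anything reliable.

Boschi et al. [4] raised the question of how such discussions should be sampled. They treated supports and attacks as random and studied the probability that a comment at a given level is justified. For trees with homogeneous in-degree they found three behaviours, according to whether the support probability $q$ is below, equal to or above $1/2$. They also observed that most debates on the platform Kialo have a fraction of supports between $0.4$ and $0.6$.

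These results tell a reader where justified comments tend to lie. They do not say whether the comment in front of her is one of them, or how much more she must read to find out. That is the question of this paper. We regard the shape of the reply tree as known, since a platform stores it anyway. The costly operation is to read a comment and decide whether it supports or attacks.

**Discussion of results.** The value $q=1/2$ turns out to separate discussions that can always be sampled from those that cannot. We assume no generative model for the tree, and we allow any depth and any degrees. We only bound the length of chains of single replies. Some such condition is needed, because on a bare chain the verdict is the parity of the number of attacks.

The balanced case is the hardest. There the verdict is determined, up to error $\varepsilon$, by the first $O(1/\varepsilon)$ levels, but these levels can hold exponentially many comments. Moreover, on a complete binary tree the expected number of comments that could individually reverse the verdict is exactly one at every level. A method that loses a constant factor per level is therefore exponential in $1/\varepsilon$. We give a way of dividing attention among replies that loses no such factor.

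Our contributions are the following.

- We prove that the worst-case cost of reading has three behaviours, with upper and lower bounds of the same type when $q\ge1/2$ (Theorem 1).
- For $q=1/2$ we give a reader for arbitrary trees whose cost is polynomial in the depth and in $1/\varepsilon$ (Theorem 2). It also evaluates uniformly random AND/OR trees (Corollary 1).
- We show that the error which no bounded amount of reading can remove is of order $1/2-q$ just below the threshold (Corollary 2).
- For $1/2\le q<1$ we obtain a sampler of justified comments whose cost does not depend on the size of the discussion, provided they are not rare (Corollary 3).
- We show that a majority rule can destroy this property at $q=1/2$ (Section 5).

## 2 Related Work

Besides [4], Young et al. [18] compare sorting policies by how many justified comments they display. The closest work on the cost of reading is that of Guo et al. [10], on legal rules with nested exceptions. Their trees have only attacks and bounded degree, and each provision is active with some probability. They identify a threshold, known from games on random trees [11], below which the exact answer can be found at bounded expected cost.

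In that model an inactive provision cuts off its whole subtree. In ours no sign has this effect: on a complete binary tree, a reader who has not reached a leaf is never certain. The problem is therefore statistical, and the dependence on $\varepsilon$ is central.

### 2.1 Random AND/OR Trees and Search

Whether the value of a tree recursion is nearly determined by its first levels is the question of endogeny [1]. Martin and Stasiński [12] answer it for minimax recursions on Galton–Watson trees. For binary trees with uniformly random gates, Pemantle and Ward [14] show that the variance left after $D$ levels is of order $1/D$. Broutin and Mailler [5, Lemma 3.1] prove an upper bound of this order for all shapes without unary vertices, and our Lemma 6 is a small extension of their argument. Reading all those levels gives a cost of $\exp(O(1/\varepsilon))$. We know of no earlier polynomial bound. For comparison, alternating AND/OR trees with worst-case inputs need exponentially many queries in the depth, even with bounded error [15, 16].

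We borrow several ideas. Searching where the current uncertainty matters most is the principle of best-first methods [2, 7]. Our potential function resembles the Bhattacharyya parameter, and our repeated squaring of the error resembles an argument of [3], both from polar coding. The lower bounds use influences [13], and the hard trees use an amplification fixed point as in [17]. Mean sensitivity one is also the critical point of random Boolean networks [8].

## 3 Reply Trees and Readers

### 3.1 Justified Comments

A *reply tree* is a finite rooted tree $T$. Its vertices are *comments* and its root $o$ is the *thesis*. The *level* of a comment is its distance from $o$, and the *depth* of $T$ is the largest level. The *height* of a comment is the depth of its subtree. Each comment $v\neq o$ has a *sign*, which is support with probability $q\in(0,1)$ and attack otherwise, independently of all other signs.

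Write $X_v=1$ if $v$ is justified and $X_v=0$ otherwise. Put $Y_v=X_v$ if $v$ is a support, and $Y_v=1-X_v$ if it is an attack. We call $v$ *harmless* if $Y_v=1$ and *harmful* otherwise. The rule of [4, Section 4.1] is

$$X_v=\prod_{c\text{ replies to }v}Y_c. \tag{1}$$

In particular, leaves are justified. We call $X_o$ the *verdict*.

Let $s_v=\mathbb P(Y_v=1)$, $\theta=|2q-1|$ and $\eta=\min(q,1-q)$. Then

$$s_v-\tfrac12=(2q-1)\Big(\prod_c s_c-\tfrac12\Big),\qquad \eta\le s_v\le1-\eta. \tag{2}$$

A descendant $w$ of $v$ is *pivotal for $v$* if reversing its sign changes $X_v$. Under (1), this means that all siblings of the comments on the path from $v$ to $w$, excluding $v$ and including $w$, are harmless.

**Example 1.** Let $c$ attack $o$, and let $c$ have a supporting reply $d$ and an attacking reply $e$. Then $e$ is harmful, $c$ is unjustified and $o$ is justified. The comments $c$ and $e$ are pivotal for $o$, and $d$ is not.

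The translation into Dung's frameworks recalled in [4, Section 3.1] would reject $o$ in this example, because there $d$ defeats $o$. Our results concern rule (1), on which the probabilistic analysis in [4] is based.

### 3.2 The Cost of Reading

A *reader* is an adaptive, possibly randomised algorithm that knows $T$ and $q$. It *reads* comments in any order, learning their signs, and then guesses the verdict. Let $R_q(T,\varepsilon)$ be the least expected number of reads among readers that err with probability at most $\varepsilon$. Probabilities are over the signs and the reader's own randomness. Any other comment can be judged by applying a reader to its subtree.

A comment is *branching* if it has at least two replies. Let $\mathcal T_\ell$ be the class of reply trees in which every downward path of $\ell$ non-leaf comments contains a branching comment. Thus $\mathcal T_1$ consists of the trees in which no comment has exactly one reply. Define

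$$R_{q,\ell}(\varepsilon)=\sup_{T\in\mathcal T_\ell}R_q(T,\varepsilon).$$

## 4 The Cost of Reading a Discussion

### 4.1 The Three Behaviours

**Theorem 1.** *Let $\ell\ge1$. Below, $c$ and $C$ are positive constants depending only on $q$ and $\ell$.*

1. *If $q=\frac12$, then for $0<\varepsilon<\frac12$,*
$$\frac12\Big\lfloor\frac1{48\varepsilon}\Big\rfloor\le R_{q,\ell}(\varepsilon)\le\Big(\frac{25\ell}{\varepsilon^2}\Big)^{50}.$$
2. *If $0<q<\frac12$, let $s_*\in(\frac12,1)$ solve $s=1-q-(1-2q)s^2$. There are trees $T\in\mathcal T_1$, with arbitrarily large numbers $n$ of comments, such that*
$$R_q(T,\varepsilon)\ge c\,n^{\log_2(2s_*)}\qquad\text{for all }\varepsilon\le q^2(2s_*-1)/12.$$
3. *If $\frac12<q<1$, then for all sufficiently small $\varepsilon$,*
$$c\log(1/\varepsilon)\le R_{q,\ell}(\varepsilon)\le C\big(\log(1/\varepsilon)\big)^C.$$

The upper bound in the first case rests on a statement that needs no assumption on the shape.

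**Theorem 2.** *Let $q=\frac12$. For every reply tree of depth $D$ and every integer $m\ge1$, there is a reader that never makes more than $m$ reads and errs with probability at most $2(D+1)m^{-1/50}$.*

We prove the three cases in Sections 4.2–4.4, after three short lemmas. Let $W_j$ be the number of comments at level $j$ that are pivotal for the thesis.

**Lemma 1.** *A reader with error at most $\varepsilon$ reads, on average, at least*
$$\mathbb EW_j-\eta^{-1}\big(\varepsilon\,\mathbb EW_j^2\big)^{1/2}$$
*comments at level $j$. This holds for any rule that determines the verdict from the signs.*

*Proof.* Let $E_w$ be the event that $w$ is pivotal and unread. Fix the reader's randomness and all signs but that of $w$. Whether $E_w$ occurs does not depend on the remaining sign. When it occurs, this sign changes the verdict but not the guess. Hence $\mathbb P(E_w)\le\eta^{-1}\mathbb P(E_w\cap\text{error})$.

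Summing over level $j$, the expected number of unread pivotal comments is at most $\eta^{-1}\mathbb E[W_j;\text{error}]$. Apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** *Suppose every comment at levels $0,\dots,j-1$ has exactly two replies. Suppose also that $|\log(s_v/s)|\le\delta_i$ for every $v$ at level $i$, for $1\le i\le j$. With $\delta=\sum_i\delta_i$ and $\mu=2s$,*
$$\mathbb EW_j\ge e^{-\delta}\mu^j,\qquad \mathbb EW_j^2\le e^{2\delta}\Big(\mu^j+2\sum_{i=0}^{j-1}\mu^{2j-i-2}\Big).$$

*Proof.* A comment at level $j$ is pivotal with probability between $e^{-\delta}s^j$ and $e^\delta s^j$. There are $2^{i+1}4^{j-i-1}$ ordered pairs of such comments whose last common ancestor is at level $i$. For both to be pivotal, the $i+2(j-i-1)$ siblings that lie off the two paths must be harmless. These siblings have disjoint subtrees, so the probability is at most $e^{2\delta}s^{i+2(j-i-1)}$. Summing gives the bounds. ∎

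**Lemma 3.** *Let $X'_v$ be the status of $v$ after all signs at distance more than $D$ below $v$ are resampled independently. A reader who draws the new signs herself can compute $X'_v$ with at most $\sum_{i=1}^D\eta^{-i}$ reads on average.*

*Proof.* Evaluate the replies to each comment recursively, in a fixed order, and stop at the first harmful one. The $i$th reply is reached with probability at most $(1-\eta)^{i-1}$, independently of its own subtree. So the expected costs satisfy $c_D\le\eta^{-1}(1+c_{D-1})$, with $c_0=0$. ∎

### 4.2 Balanced Discussions

In this section $q=\frac12$, except in Lemma 6. Put

$$\gamma=\tfrac1{50},\qquad\beta=1-\gamma,\qquad\varphi(x)=\sqrt{\min(x,1-x)}.$$

The function $\varphi$ is concave on $[0,1]$. Give the thesis a dummy fair sign, so that $Y_o$ is defined.

A *procedure* for $v$ is a deterministic adaptive sequence of steps, each reading at most one sign at or below $v$. We require that:

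- the first step reads the sign of $v$;
- later choices do not depend on that sign;
- $Y_v$ is determined after a bounded number of steps, and further steps are idle.

The *clock* of the procedure is $t$ when it has made $t-1$ steps. Let $S(t)$ be the conditional probability of $Y_v=1$ at that time. Then $S$ is a martingale with $S(1)=\frac12$, and reversing the sign of $v$ turns $S$ into $1-S$. By concavity, $f(t)=\mathbb E\varphi(S(t))$ is nonincreasing.

The *price* of step $t$ is $t^{-\beta}\varphi(S(t))$. We will bound the expected total price

$$J=\sum_{t\ge1}t^{-\beta}f(t).$$

We build a procedure for $v$ by reading its sign and then interleaving procedures for its replies $c_1,\dots,c_k$. Denote their quantities by $S_i$, $f_i$ and $J_i$. Each possible record of observations is a product event across the $k$ subtrees. So when the clocks of the replies are $t_1,\dots,t_k$, we have

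$$t=2+\sum_i(t_i-1),\qquad\varphi(S(t))=\varphi\Big(\prod_iS_i(t_i)\Big). \tag{3}$$

#### 4.2.1 Dividing Attention Between Two Replies

**Lemma 4.** *If $k=2$, the procedures can be interleaved so that the steps after the first have expected total price at most $(J_1+J_2)/2$.*

The idea is to follow a schedule that depends on how certain we are about each reply, but not on which answer we favour. We depart from it in one situation. If a reply looks harmful and has received little attention, we read ahead in it, and it pays for the work done meanwhile on its sibling.

*Proof.* Write $x_i(n)=\min(S_i(n),1-S_i(n))$. Throughout, $j$ denotes the index other than $i$.

**The reference path.** Define a lattice path $(r_1,r_2)$ starting at $(1,1)$. A position is *central* if $1/24<r_1/r_2<24$, and *lopsided* otherwise.

- At a central position, increase by one the coordinate with the larger value of $\sqrt{x_i(r_i)}\,r_i^{-\beta}$.
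- At a lopsided position, increase by one the coordinate with the larger value of $x_i(r_i)/r_i$.

Ties go to the first coordinate, and the path stops when $x_1(r_1)=x_2(r_2)=0$. The path does not depend on the signs of $c_1$ and $c_2$. For each $(i,n)$ with $x_i(n)>0$, it has exactly one *move* $(i,n)$, which takes $r_i$ from $n$ to $n+1$.

**The schedule.** We process the moves in order, maintaining $t_i\ge r_i$. Consider move $(i,n)$.

- (a) If $24r_j\le n$, first make steps of procedure $j$ for as long as $S_j(t_j)<\frac12$ and $t_j<\lfloor n/24\rfloor$. Call these steps *early*. Then make step $n$ of procedure $i$.
- (b) Otherwise, make step $n$ of procedure $i$, unless it has already been made early.

By induction, $t_j\le\max(r_j,r_i/24)$ for both choices of $j$. Hence $(t_1,t_2)=(r_1,r_2)$ at central positions. If $r_i\ge24r_j$, then $t_i=r_i$ and $t_j\le\lfloor r_i/24\rfloor$. By (3), the price of a step is
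$$\varphi\big(S_1(t_1)S_2(t_2)\big)(t_1+t_2)^{-\beta},$$
evaluated just before the step.

**The accounts.** Charge step $n$ of procedure $i$ to account $(i,n)$, with one exception. Suppose it is the final step in (a) and $S_j(t_j)<\frac12$ at that moment. Then $t_j=\lfloor n/24\rfloor$, and we *delegate* the charge to account $(j,t_j)$.

It suffices to show that account $(i,n)$ has expected content at most $\frac12n^{-\beta}f_i(n)$. We take $i=1$. The argument does not use the tie-breaking rule, so it also covers $i=2$.

Condition on all signs strictly below $c_1$, which fixes $x=x_1(n)$. If $x=0$, the account can be charged only when $S_1(n)=0$, and those prices are zero. So let $x>0$. Let $\sigma$ be the value of $r_2$ at move $(1,n)$. It is a bounded stopping time for procedure 2. Put $y=x_2(\sigma)$ and $\rho=\sigma/n$.

Condition also on the signs strictly below $c_2$ that procedure 2 has read when its clock is $\sigma$. The signs of $c_1$ and $c_2$ remain independent and fair. They give four equally likely patterns
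$$(a,b)=(S_1(n),S_2(\sigma))\in\{x,1-x\}\times\{y,1-y\},$$
counted with multiplicity. Let $K$ be the sum, over these patterns, of the conditional expected content of the account, divided by $g=\sqrt x\,n^{-\beta}$. **We must show that $K\le2$.**

We first make one observation. Step $n$ of procedure 1 can be early, or account $(1,n)$ can receive a delegated charge, only during a move $(2,n')$ with $n'\ge24n$ and $r_1\le n$. Such a move precedes move $(1,n)$. So either event requires

$$a<\tfrac12\quad\text{and}\quad\sigma>n'\ge24n. \tag{4}$$

*Case 1: $n/24<\sigma<24n$.* The account holds one step, made at clocks $(n,\sigma)$. The rule for central positions gives $\sqrt y\le g\sigma^\beta$.

If $y\le x$, the four values of $\varphi(ab)$ sum to at most
$$\sqrt{xy}+\sqrt{(1-x)y}+\sqrt x+\sqrt{x+y}\le2\big(\sqrt x+\kappa\sqrt y\big),\qquad\kappa=\sqrt2-\tfrac12.$$
Here we used $\sqrt x+\sqrt{1-x}\le\sqrt2$ and $\sqrt{x+y}\le\sqrt x+(\sqrt2-1)\sqrt y$. If $y>x$, the same bound holds with $x$ and $y$ exchanged.

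Let $u=\max(n,\sigma)$ and $w=\min(n,\sigma)$. It follows that
$$K\le\frac{2(u^\beta+\kappa w^\beta)}{(u+w)^\beta}.$$
Since $u+w<25w$, we have
$$(u+w)^\beta-u^\beta\ge\beta w(u+w)^{-\gamma}\ge\beta\,25^{-\gamma}w^\beta.$$
As $\beta\,25^{-\gamma}>0.918>\kappa$, we get $K\le2$.

*Case 2: $24\sigma\le n$.* The rule for lopsided positions gives $y\le\rho x<\frac12$. By (4), the account holds at most its own step.

If $b=1-y$, then step $\sigma$ of procedure 2 cannot be early, so $t_2=\sigma$. The two values of $\varphi(ab)$ sum to at most
$$\sqrt x+\sqrt{x+y}\le\sqrt x\,(2+\rho/2).$$

If $b=y$, the account is charged only if $S_2(t_2)\ge\frac12$, and in that event
$$\varphi\big(aS_2(t_2)\big)\le\sqrt{2a}\,S_2(t_2).$$
Given all signs at or below $c_1$, the value of $t_2$ at this step is a bounded stopping time for procedure 2, and it is at least $\sigma$. By optional stopping, $S_2(t_2)$ has conditional mean $y$. The two patterns together therefore give at most
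$$\sqrt2\,y\big(\sqrt x+\sqrt{1-x}\big)\le2\rho x\le\sqrt2\,\rho\sqrt x.$$

In every pattern $t_1+t_2\ge n+\sigma$. Hence
$$K\le\frac{2+(\frac12+\sqrt2)\rho}{(1+\rho)^\beta}\le2,$$
because $(1+\rho)^\beta\ge1+\beta(25/24)^{-\gamma}\rho\ge1+0.97\rho$.

*Case 3: $\sigma\ge24n$.* Again $y\le\rho x$.

If $a=1-x$, then by (4) the account holds one step, made at clocks $(n,\sigma)$. The two patterns contribute to $K$ at most
$$\frac{\sqrt{1+\rho}+\sqrt\rho}{(1+\rho)^\beta}\le2(1+\rho)^{\gamma-1/2}\le\tfrac25\,25^\gamma.$$

If $a=x$, the account's own step is made with $t_2\ge24n$, whether early or not. Its price is at most $\sqrt x\,(25n)^{-\beta}$.

The account may also receive one delegated charge for each $n'\in\{24n,\dots,24n+23\}$ with $n'<\sigma$. That price is at most $\sqrt{xS_2(n')}\,(25n)^{-\beta}$. Since $n'<\sigma$, the two patterns give complementary values of $S_2(n')$, whose square roots sum to at most $\sqrt2$. Altogether,
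$$K\le25^\gamma\Big(\frac25+\frac{2+24\sqrt2}{25}\Big)<1.067\cdot1.838<2.$$

This bounds every account, and summing over accounts proves the lemma. ∎

#### 4.2.2 Arbitrary Numbers of Replies

With three or more replies there is enough slack to advance all of them in turn.

**Lemma 5.** *If $k\ge3$, the procedures can be interleaved so that the steps after the first have expected total price at most $1.1+\frac1k\sum_iJ_i$.*

*Proof.* In round $r$, make step $r$ of each procedure. By concavity, the expected value of $\varphi$ during the round is at most its value at the start, which is $\mathbb E\varphi(\prod_iS_i(r))$. In particular, round 1 costs at most $k2^{-k/2}<1.1$.

Condition on the numbers $x_i=\min(S_i(r),1-S_i(r))$. The $2^k$ choices $S_i(r)\in\{x_i,1-x_i\}$ are equally likely. Put $u_i=\sqrt{x_i}$ and $w_i=\sqrt{1-x_i}$. The choice in which every factor is $1-x_i$ has $\varphi\le\sum_iu_i$. The values of $\varphi$ for the other choices sum to at most
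$$\prod_i(u_i+w_i)-\prod_iw_i=\sum_iu_i\prod_{j<i}(u_j+w_j)\prod_{j>i}w_j\le\sum_i2^{(i-1)/2}u_i.$$
The left side is symmetric in the indices, so we may average over their order. This gives
$$\mathbb E\varphi\Big(\prod_iS_i(r)\Big)\le\frac{A_k}k\sum_if_i(r),\qquad A_k=2^{-k}\Big(k+\sum_{i=0}^{k-1}2^{i/2}\Big).$$
We have $A_3<0.93$ and $A_{k+1}\le0.84A_k$. Hence $k^\gamma A_k\le1$ for all $k\ge3$.

Round $r\ge2$ has $k$ steps, during which the clock exceeds $k(r-1)$. It therefore costs at most
$$k^\gamma A_k\,(r-1)^{-\beta}\,\frac1k\sum_if_i(r)\le\frac1k\sum_i(r-1)^{-\beta}f_i(r-1).$$
Sum over $r$. ∎

*Proof of Theorem 2.* The first step of any procedure costs $2^{-1/2}$, and this is the whole price at a leaf. A comment with one reply runs that reply's procedure, with clock increased by one, so its later steps cost at most $J_1$. Together with Lemmas 4 and 5, this gives $J\le2+\max_iJ_i$ at every non-leaf comment. So the thesis has a procedure with $J\le2(D+1)$.

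Stop that procedure at clock $m$ and guess the more likely verdict. The error probability is $\mathbb E\min(S(m),1-S(m))\le f(m)$. Since $f$ is nonincreasing, $J\ge m\cdot m^{-\beta}f(m)=m^\gamma f(m)$. ∎

**Corollary 1.** *Let the internal vertices of a tree of depth $D\ge1$ carry independent uniform AND/OR gates, and its leaves independent uniform bits. The value at the root can be found with error at most $\varepsilon$ using $O((D/\varepsilon)^{50})$ queries to gates and leaves.*

*Proof.* Let $\pi_v$ be the parity of the number of attacks on the path from $o$ to $v$, including the dummy sign. The $\pi_v$ are independent fair bits. Put $Z_v=X_v\oplus\pi_v$, so that $Y_c=Z_c\oplus\pi_v$ for each reply $c$ to $v$.

By (1), $Z_v$ is the AND of the $Z_c$ if $\pi_v=0$, and their OR if $\pi_v=1$. At a leaf, $Z_v=1\oplus\pi_v$. So $Z$ is the evaluation of the random AND/OR tree. Each sign is determined by at most two queries, and Theorem 2 applies. ∎

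#### 4.2.3 Removing the Dependence on Depth

**Lemma 6.** *Let $\frac13\le q\le\frac12$ and $T\in\mathcal T_\ell$. If the signs beyond level $D$ are resampled, the new verdict satisfies*
$$\mathbb P(X_o\ne X'_o)\le2\theta+\frac2{\lfloor D/\ell\rfloor+4}.$$

*Proof.* For $v$ at level at most $D$, put $z_v=\mathbb P(X_v=1,X'_v=0)$. The two statuses are conditionally independent and identically distributed given the retained signs. So $z_v\le\frac14$, and by exchangeability $\mathbb P(Y_v=1,Y'_v=0)=z_v$. At levels less than $D$,
$$z_v=\prod_cs_c-\prod_c(s_c-z_c).$$
Thus $z_v=0$ at a leaf, and $z_v=z_c$ if $c$ is the only reply.

Let $\bar s=1-q=(1+\theta)/2\le\frac23$. Suppose $v$ has $k\ge2$ replies, all with $z_c\le z\le\bar s$. The expression for $z_v$ is increasing in each $s_c$ and each $z_c$, so
$$z_v\le\int_{\bar s-z}^{\bar s}ku^{k-1}\,du\le\int_{\bar s-z}^{\bar s}2u\,du=(1+\theta)z-z^2.$$
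For $z=\theta+1/(b+3)$ with $b\ge1$, we have $z\le\bar s$, and the right side is at most $\theta+1/(b+4)$.

By induction, $z_v\le\theta+1/(b+4)$ whenever every path from $v$ to level $D$ meets at least $b$ branching comments before that level. At the thesis we may take $b=\lfloor D/\ell\rfloor$. ∎

*Proof of Theorem 1(1).* Take $D=\ell\lceil4/\varepsilon\rceil$, so that $\mathbb P(X_o\ne X'_o)\le\varepsilon/2$. The reader draws the resampled signs herself and computes $X'_w$ for every $w$ at level $D$.

Given these values, $X'_o$ is the verdict of $T$ cut at level $D$, after reversing the signs of those $w$ with $X'_w=0$. The signs are still independent and fair. Theorem 2 finds $X'_o$ with error at most $\varepsilon/2$ using
$$\big\lceil(4(D+1)/\varepsilon)^{50}\big\rceil\le(25\ell/\varepsilon^2)^{50}$$
reads.

For the lower bound, take a complete binary tree of depth at least $1/(48\varepsilon)$. Here every $s_v$ equals $\frac12$, so Lemma 2 gives $\mathbb EW_j\ge1$ and $\mathbb EW_j^2\le3j$. By Lemma 1, each level $1\le j\le1/(48\varepsilon)$ receives at least $1-2\sqrt{3j\varepsilon}\ge\frac12$ reads on average. ∎

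### 4.3 Acrimonious Discussions

Now let $q<\frac12$. On complete binary trees the probabilities $s_v$ oscillate with the level, as found in [4], and they need not converge. We choose the shape so that they do.

*Proof of Theorem 1(2).* For a tree $T$, let $s(T)$ be the probability that its root would be harmless as a reply. By (2), joining $T'$ and $T''$ under a new root gives the value $1-q-\theta s(T')s(T'')$. The fixed point $s_*$ exceeds $\frac12$ because $1-q-\theta/4>\frac12$.

Let $T_0^-$ be a single comment, and let $T_0^+$ be a comment with two leaf replies. Then
$$s(T_0^-)=q\le s_*\le1-q-\theta q^2=s(T_0^+).$$

Suppose that $s^-=s(T_i^-)\le s_*\le s^+=s(T_i^+)$. The three ways of joining two copies chosen from $T_i^-$ and $T_i^+$ have the values
$$1-q-\theta(s^+)^2\;\le\;1-q-\theta s^-s^+\;\le\;1-q-\theta(s^-)^2.$$
The outer two enclose $s_*$, and consecutive ones differ by at most $\theta(s^+-s^-)$. Let $T_{i+1}^-$ and $T_{i+1}^+$ be consecutive joins that enclose $s_*$. By induction, $|s(T_i^\pm)-s_*|\le\theta^i$.

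Take $T=T_N^-$. It lies in $\mathcal T_1$ and has between $2^N$ and $2^{N+2}$ comments. Each comment at level $i\le N$ is the root of a copy of $T_{N-i}^\pm$. So for a large constant $N_0=N_0(q)$ and all $N>N_0$, Lemma 2 applies with $j=N-N_0$, $s=s_*$ and $\delta\le\frac1{10}$.

With $\mu=2s_*>1$, we obtain
$$\mathbb EW_j^2\le e^{2\delta}\mu^{2j}\Big(\frac1\mu+\frac2{\mu(\mu-1)}\Big)\le\frac{2e^{4\delta}}{\mu-1}(\mathbb EW_j)^2\le\frac3{\mu-1}(\mathbb EW_j)^2.$$
If $\varepsilon\le q^2(\mu-1)/12$, Lemma 1 gives
$$R_q(T,\varepsilon)\ge\tfrac12\mathbb EW_j\ge\tfrac12e^{-1/10}\mu^{N-N_0}\ge c\,n^{\log_2\mu}.\qquad∎$$

**Corollary 2.** *Let $\varepsilon_*(q)=\inf\{\varepsilon>0:R_{q,\ell}(\varepsilon)<\infty\}$. Then $\varepsilon_*(q)=\Theta(\frac12-q)$ as $q\uparrow\frac12$.*

*Proof.* Lemmas 3 and 6 give $\varepsilon_*(q)\le2\theta$ for $\frac13\le q<\frac12$. Theorem 1(2) gives $\varepsilon_*(q)\ge q^2(2s_*-1)/12$. Finally, $2s_*-1=\theta(1-2s_*^2)$, which is asymptotic to $\theta/2=\frac12-q$. ∎

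### 4.4 Supportive Discussions

Now let $q>\frac12$. Write $I_j(v)$ for the expected number of comments at distance $j$ below $v$ that are pivotal for $v$.

**Lemma 7.** *$I_j(v)\to0$ as $j\to\infty$, uniformly over $T\in\mathcal T_\ell$ and $v\in T$.*

*Proof.* Put $d_v=s_v-\frac12$. By (2), $d_v\le\theta d_c$ for each reply $c$ to $v$. So $d_v\le\theta^{h+1}/2$ if $v$ has height $h$.

Choose $h_0$ with $q\theta^{h_0}\le(1-q)/2$. If $v$ is branching and has height $h\ge h_0$, then
$$\prod_cs_c\le q(1+\theta^h)/2\le(1+q)/4,$$
and hence $d_v\le-\theta(1-q)/4$. From any comment of height at least $h_1=h_0+\ell$, a longest downward path meets such a branching comment within distance $\ell-1$. Therefore
$$s_v\le\tfrac12-\delta\quad\text{whenever }v\text{ has height at least }h_1,\qquad\delta=\theta^\ell(1-q)/4.$$

We have $I_0=1$ and
$$I_j(v)=\sum_cI_{j-1}(c)\prod_{c'\ne c}s_{c'}.$$
With $k$ replies, the coefficients sum to at most $kq^{k-1}\le1/(1-q)$. Thus $I_{h_1}\le(1-q)^{-h_1}$.

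For $j>h_1$, only replies of height at least $h_1$ contribute. If $v$ is branching, their coefficients sum to at most $q$, $1-2\delta$ or $\frac34$, according as there are one, two or more such replies. If $v$ has one reply, the coefficient is $1$. With $\lambda=\max(q,1-2\delta,\frac34)<1$, iteration gives
$$I_j(v)\le(1-q)^{-h_1}\lambda^{\lfloor(j-h_1)/\ell\rfloor}.\qquad∎$$

Call a pair $(\varepsilon,m)$ *attainable* if, for every $T\in\mathcal T_\ell$ and every $v\in T$, some reader finds $X_v$ with error at most $\varepsilon$ and at most $m$ expected reads, all strictly below $v$.

**Lemma 8.** *There is a constant $L=L(q,\ell)\ge1$ such that, if $(\varepsilon,m)$ is attainable and $\varepsilon\le1/(16L^3)$, then so is*
$$(\varepsilon',m')=\Big(\frac{2L^2\varepsilon^2}{1-q},\;2L(m+1)\Big).$$

*Proof.* By Lemma 7, fix $B$ such that $I_B\le\frac14$ always. We construct the new reader by induction on the height of $v$. Leaves are trivial. Every call to a reader uses fresh randomness.

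**The survey.** Each comment at distance $1,\dots,B$ below $v$ has a *report* $\widehat Y$, which is computed only if the comment is visited.

- At distance $B$, run the given reader and combine its answer with the comment's sign.
- At a smaller distance, visit the replies in a fixed order until two report harmful or none remain. Combine the product of their reports with the comment's sign.

Start by visiting the replies to $v$ in the same way. Let $V$ be the set of visited comments at distance $B$, and let $M$ be the total number of visited comments below $v$.

Deleting the unvisited comments leaves a formula $F$ for the status of $v$, with one input for each $w\in V$. Let $P\subseteq V$ consist of those $w$ for which reversing $\widehat Y_w$ changes $F(\widehat Y)$. For each $w\in P$, recompute $\widehat Y_w$ using the *new* reader for $w$. Output $F$ at the updated values.

**Independence.** A report depends only on the signs and randomness within its own subtree. Because of the comment's own sign, it takes each value with probability at least $1-q$. The event $w\in V$ depends only on earlier reports. The event $w\in P$ says that all siblings along the path to $w$ report harmless. Both events are independent of the subtree of $w$.

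**Size.** The $i$th reply to a visited comment is visited with probability at most $iq^{i-2}$. Let $\alpha=\sum_{i\ge1}(iq^{i-2})^{1/2}$. Minkowski's inequality, applied level by level, gives
$$(\mathbb EM^2)^{1/2}\le L:=\alpha+\dots+\alpha^B.$$
So the survey costs at most $L(m+1)$ reads on average.

**Faults.** Call $w\in V$ *faulty* if its original report differs from $Y_w$. Some comment is faulty with probability at most $L\varepsilon$.

Let $w$ precede $w'$ in the order of the survey. The event $\{w,w'\in V\}$ is independent of the subtree of $w'$, and it depends on the subtree of $w$ only through $\widehat Y_w$. Given either value of $\widehat Y_w$, that report is wrong with probability at most $\varepsilon/(1-q)$. Summing over pairs,
$$\mathbb P(\text{at least two faulty comments})\le\frac{\varepsilon^2\,\mathbb E|V|^2}{1-q}\le\frac{L^2\varepsilon^2}{1-q}.$$

Suppose there is at most one faulty comment. We claim that $F(Y)=X_v$, and argue upwards through the visited comments. Wherever replies were deleted, two visited replies reported harmful. One of them has no faulty comment in its subtree, so it is truly harmful. The deletion therefore changes nothing, which proves the claim.

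If in addition all recursive calls are correct, the output is $F(Y)$. Indeed, a fault in $P$ has been corrected, and a single fault outside $P$ does not affect $F$.

**The recursion.** When there is no fault, every member of $P$ is pivotal for $v$. Hence, by Cauchy–Schwarz,
$$\mathbb E|P|\le I_B(v)+L(L\varepsilon)^{1/2}\le\tfrac12.$$
Whether $w$ is called is independent of its subtree. By the induction hypothesis, the error is at most $L^2\varepsilon^2/(1-q)+\varepsilon'/2=\varepsilon'$. The expected cost is at most $L(m+1)+m'/2=m'$. ∎

*Proof of Theorem 1(3).* In Lemma 3 we have $\mathbb P(X_v\ne X'_v)\le I_D(v)$. To see this, replace $Y_w$ by $Y'_w$ one at a time for the comments $w$ at distance $D$. Each intermediate configuration has the original law, and a replacement matters only if $w$ is pivotal in it.

Put $A=2L^2/(1-q)$. By Lemmas 3 and 7, some pair $(\varepsilon_0,m_0)$ with $\varepsilon_0\le\min\{1/(16L^3),1/(2A)\}$ is attainable. After $k$ applications of Lemma 8, the error is at most $2^{-2^k}$ and the cost is at most $(2L+1)^k(m_0+1)$. Taking $k=\lceil\log_2\log_2(1/\varepsilon)\rceil$ gives the upper bound.

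For the lower bound, let $R=R_{q,\ell}(\varepsilon)$ and take a complete binary tree of depth greater than $2R$. With probability at least $\frac12$, an optimal reader stops after some number $m\le2R$ of reads.

Consider the thesis together with the comments joined to it by paths of read comments. None of them is a leaf, and they have at most $m+2$ unread replies. The verdict is a nonconstant function of the values $Y$ of those replies. Their signs are unread, so each assignment of these values has conditional probability at least $(1-q)^{m+2}$. Hence $\varepsilon\ge\frac12(1-q)^{2R+2}$, which gives the bound. ∎

### 4.5 Sampling Justified Comments

We can now return to the task posed in [4]. The set $U$ below may be one level of the tree, or the whole discussion.

**Corollary 3.** *Let $\frac12\le q<1$, $T\in\mathcal T_\ell$ and $p,\delta\in(0,1)$, and let $U$ be a fixed nonempty set of comments. There is a sampler whose expected number of reads is bounded in terms of $q,\ell,p,\delta$ alone, with the following guarantee. Except with probability $\delta$, either fewer than $p|U|$ comments of $U$ are justified, or its output agrees with an exactly uniform sample from the justified comments of $U$.*

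*Proof.* Draw $k=\lceil p^{-1}\log(2/\delta)\rceil$ independent uniform comments from $U$. Judge each with error at most $\delta/(2k)$, using Theorem 1, and return the first one judged to be justified.

All judgements are right except with probability $\delta/2$. If at least $p|U|$ comments are justified, one of them is drawn except with probability $(1-p)^k\le\delta/2$. Outside these two events, the output is that of exact rejection sampling. ∎

## 5 Does a Majority Rule Dampen the Leaves?

Boschi et al. [4, Section 6] suggest reducing the power of unanswered comments by accepting a comment when most of its replies are harmless. For a reader, this can have the opposite effect.

**Proposition 1.** *Let $q=\frac12$, and let $T$ be the complete ternary tree of depth $N\ge1$, with $n$ comments. Let leaves be justified, and let any other comment be justified when at least two of its replies are harmless. Then the expected number of pivotal leaves is $(3/2)^N$. Every reader with error at most $1/32$ needs $\Omega(n^{\log_3(3/2)})$ reads on average.*

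*Proof.* The map from the signs to the values $(Y_v)_{v\ne o}$ is a bijection, so these values are independent fair bits. A reply can change the status of its parent exactly when its two siblings disagree. Hence $(W_j)$ is a Galton–Watson process with two offspring with probability $\frac34$, and none otherwise.

The offspring mean is $\frac32$ and the variance is $\frac34$. So $\mathbb EW_N=(3/2)^N$ and $\mathbb EW_N^2\le2(\mathbb EW_N)^2$. Lemma 1 gives at least $\frac12(3/2)^N$ reads. ∎

Under rule (1), the same tree has only $(3/4)^N$ pivotal leaves on average, and a bounded number of reads suffices. That rule lets one harmful reply settle the status of its parent, so the reader can ignore the other replies. The majority rule removes this shortcut.

## 6 Conclusions and Future Work

With independent signs and bounded chains of single replies, the status of a comment can be decided to any fixed accuracy from a bounded number of reads, on every shape, exactly when supports are at least as likely as attacks. High accuracy has polylogarithmic cost in supportive discussions and polynomial cost in balanced ones. In acrimonious discussions, some shapes force the reading effort to grow as a power of the size.

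The results identify the type of growth in each regime, but not its exponent. In the balanced case our bounds lie between orders $\varepsilon^{-1}$ and $\varepsilon^{-100}$. We have not optimised the upper bound, and its constants are far too large to serve as practical guarantees. Finding the true exponent is the main problem left open.

The acrimonious lower bound concerns specially built trees, and it does not say that every acrimonious debate is hard. Real signs are also correlated, for example through the side that each author takes. It would be useful to know how much dependence the threshold tolerates, and to measure on Kialo how many reads the schedule of Lemma 4 actually needs.
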